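# A Short Proof of Finite Termination for the Best–Hlouskova Transaction Cost Algorithm under Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Best and Hlouskova solve a $(2K+1)n$-dimensional convex portfolio problem, with separable and piecewise smooth transaction costs, by a sequence of $n$-dimensional subproblems. Their main theorem says that, if the iterates are nondegenerate, the objective decreases strictly and an optimal solution is reached in finitely many steps. We derive this theorem, and the optimality test behind it, from one splitting of the objective into a sum. When the test is passed, the current point minimizes every term of the sum. When it is failed at a nondegenerate iterate, there is a feasible direction along which one term decreases and all the others are stationary. The proof needs no table of multipliers, external descent lemma or subdifferential calculus. We also correct two slips in the printed statements: an omitted stationarity condition and a reversed inequality.

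**Keywords** Convex programming · Portfolio optimization · Transaction costs · Finite termination

## 1 Introduction

Rebalancing a portfolio is costly, and for a large investor the marginal cost grows with the size of the trade. Best and Hlouskova [1] model this with $K$ convex cost pieces for buying, and $K$ for selling, each of $n$ assets. Their algorithm handles the pieces implicitly. Its finite termination under nondegeneracy [1, Theorem 3.1] is their main result, and it rests on an optimality test [1, Theorem 2.1]. We prove both.

In [1], the test is justified by constructing four families of bound multipliers for seven possible positions of a holding. Strict descent is quoted from a lemma in [2], and degeneracy is left to [3]. The closest alternative is the approach of [4, 5], which replaces the problem by a nonsmooth one in $n$ variables; in [5], optimality conditions are derived with subdifferentials and an active set method is extended to that setting. Reference [6] treats large problems with piecewise linear costs. Earlier methods for separable piecewise costs appear in [7] for linear pieces and in [8] for quadratic ones.

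Our ingredients are classical. Comparing a price with two one-sided slopes belongs to the line of work just cited. Minimizing a Lagrangian term by term is the principle of [9]. Leaving one active constraint while keeping the others, and then counting subproblems, is the usual active set argument [10, Sect. 16.5]. Our contribution is to choose variables in which a single identity, (5) below, gives both optimality and descent.

This removes the case analysis of [1]. It also avoids the steps needed to reach the same theorems by the nonsmooth route: proving that the two problems are equivalent, deriving subdifferential optimality conditions, and transferring nondegeneracy from one problem to the other.

A prime stands for a transpose and a dot for the derivative of a function of one variable. The problem of [1] is

$$\min\ G=f(x)+\sum_{i=1}^n\sum_{k=1}^K\big[p_i^k(x_i^{+k})+q_i^k(x_i^{-k})\big], \tag{1a}$$

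$$\text{s.t.}\quad x-\sum_{k=1}^K x^{+k}+\sum_{k=1}^K x^{-k}=\hat x,\qquad Ax\le b, \tag{1b}$$

$$0\le x^{+k}\le e^k,\qquad 0\le x^{-k}\le d^k,\qquad k=1,\dots,K. \tag{1c}$$

Here $x\in\mathbb R^n$ is the portfolio, $-f$ is its expected utility and $\hat x$ is a given target. The vectors $x^{+k}$ and $x^{-k}$ are the amounts bought and sold under the $k$th cost pieces, with limits $e^k,d^k\ge0$.

Section 2 gives the identity and the optimality test. Section 3 states the algorithm and proves the main theorem. Section 4 contains closing remarks.

## 2 Optimality Conditions

We use the hypotheses of [1], except that one derivative suffices in place of two.

**Assumption 2.1** The functions $f$, $p_i^k$, $q_i^k$ are convex and differentiable. For all $i$ and for $k=1,\dots,K-1$,

$$\dot p_i^1(0)+\dot q_i^1(0)\ge0,\qquad \dot p_i^k(e_i^k)\le\dot p_i^{k+1}(0),\qquad \dot q_i^k(d_i^k)\le\dot q_i^{k+1}(0).$$

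**Definition 2.1** The *breakpoints* $\xi_1\le\dots\le\xi_{2K+1}$ are the $n$-vectors given by

$$\xi_{K+1}=\hat x,\qquad \xi_{K+k+1}=\xi_{K+k}+e^k,\qquad \xi_{K-k+1}=\xi_{K-k+2}-d^k,\qquad k=1,\dots,K.$$

The *segments* of asset $i$ are $I_{ki}=[\xi_{ki},\xi_{k+1,i}]$, $k=1,\dots,2K$. We put

$$S=\{x\mid Ax\le b,\ \xi_1\le x\le\xi_{2K+1}\}.$$

To treat buying and selling alike, we record each trade as a position in its segment. For $k=1,\dots,K$, define variables $t$ and cost functions $c$ by

$$t_{K+k,i}=\xi_{K+k,i}+x_i^{+k},\qquad c_{K+k,i}(\tau)=p_i^k(\tau-\xi_{K+k,i}),$$

$$t_{K-k+1,i}=\xi_{K-k+2,i}-x_i^{-k},\qquad c_{K-k+1,i}(\tau)=q_i^k(\xi_{K-k+2,i}-\tau).$$

From now on, $k$ runs over all $2K$ segments. Problem (1) becomes

$$\min\ G(x,t)=f(x)+\sum_{k,i}c_{ki}(t_{ki}), \tag{2a}$$

$$\text{s.t.}\quad x_i-\xi_{1i}=\sum_k(t_{ki}-\xi_{ki})\quad\text{for all } i, \tag{2b}$$

$$Ax\le b,\qquad t_{ki}\in I_{ki}\quad\text{for all } k,i. \tag{2c}$$

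The change of variables is affine and invertible, so it preserves optimality and linear independence of constraint gradients. We therefore identify (1) with (2).

Convexity makes the slope $\dot c_{ki}$ nondecreasing within each segment. The three inequalities of Assumption 2.1 say that the slope does not drop from one segment to the next. Hence

$$\dot c_{ki}(\tau)\le\dot c_{li}(\bar\tau)\qquad\text{whenever }\tau\in I_{ki},\ \bar\tau\in I_{li},\ \tau<\bar\tau. \tag{3}$$

**Definition 2.2** Let $x\in S$.

(i) The *lift* of $x$ is $X(x)=(x,t(x))$, where $t_{ki}(x)$ is the point of $I_{ki}$ nearest to $x_i$.

(ii) The *right slope* at $x_i$ is $\sigma_i^+=\dot c_{ki}(x_i)$, where $\xi_{ki}\le x_i<\xi_{k+1,i}$. The *left slope* is $\sigma_i^-=\dot c_{ki}(x_i)$, where $\xi_{ki}<x_i\le\xi_{k+1,i}$. If no such $k$ exists, we put $\sigma_i^+=+\infty$ or $\sigma_i^-=-\infty$, respectively.

In the original variables, the lift consists of $x$ and its positive and negative portions [1, Definition 2.2]. It is feasible: $t_{ki}(x)-\xi_{ki}$ is the length of the part of $I_{ki}$ to the left of $x_i$, and these lengths add up to $x_i-\xi_{1i}$.

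Now fix $x\in S$ and vectors $u,z$ with

$$u\ge0,\qquad u'(b-Ax)=0,\qquad z=-\nabla f(x)-A'u. \tag{4}$$

Put $g_{ki}(\tau)=c_{ki}(\tau)-z_i\tau$. As $(y,s)$ ranges over the feasible set of (2),

$$\boxed{\,G(y,s)=\big[f(y)-\nabla f(x)'y\big]+u'(b-Ay)+\sum_{k,i}g_{ki}(s_{ki})+\text{constant}.\,} \tag{5}$$

Indeed, by (2b), $\sum_k s_{ki}$ differs from $y_i$ by a constant. So, up to a constant, the terms added to $G$ sum to $-(\nabla f(x)+A'u+z)'y=0$.

**Theorem 2.1** *Let Assumption 2.1 hold, let $x\in S$, and let $u,z$ satisfy (4). If*

$$\sigma_i^-\le z_i\le\sigma_i^+,\qquad i=1,\dots,n, \tag{6}$$

*then $X(x)$ is optimal for (1).*

*Proof* We show that $X(x)$ minimizes every term of (5). The bracket is convex and has zero gradient at $y=x$. The second term is nonnegative and vanishes at $y=x$. By (3) and (6), on $I_{ki}$ we have $\dot g_{ki}\le0$ to the left of $x_i$ and $\dot g_{ki}\ge0$ to the right of $x_i$. Thus $g_{ki}$ is least at the point of $I_{ki}$ nearest to $x_i$, which is $t_{ki}(x)$. □

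**Remark 2.1** (i) In our notation, conditions (5)–(7) of [1] read

$$\dot c_{k-1,i}(x_i)\le z_i\le\dot c_{ki}(x_i)\qquad\text{whenever }x_i=\xi_{ki},\quad 1\le k\le 2K+1,$$

with nonexistent pieces omitted. They give (6) at breakpoints.

(ii) Between breakpoints, (6) says that $z_i=\dot c_{ki}(x_i)$. The proof in [1] uses this equality, but the printed Theorem 2.1 omits it and is false without it. For example, take $n=K=1$, $f(x)=x$, zero costs, $\hat x=0$, $d^1=e^1=1$ and the constraint $x\le2$. Then $x=1/2$, $u=0$ meets the printed conditions, yet the optimum has $x=-1$.

(iii) Restoring the equality excludes no optimal lift. If $X(x)$ is optimal, the Karush–Kuhn–Tucker (KKT) theorem recalled below, applied to (2), gives $u,z$ satisfying (4). It also gives $\dot c_{ki}(t_{ki})\ge z_i$ unless $t_{ki}$ is at its upper bound, and $\dot c_{ki}(t_{ki})\le z_i$ unless it is at its lower bound. These inequalities include (6).

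## 3 Formulation and Termination of the Algorithm

**Definition 3.1** A feasible point of (1) is *nondegenerate* if the gradients of its active constraints, equalities included, are linearly independent.

If some segment has length zero, both of its bounds are always active and no point is nondegenerate. In this section we may therefore assume that all segments have positive length.

A *box* is a product $B=B_1\times\dots\times B_n$ in which each $B_i$ is a segment or a single breakpoint of asset $i$. There are $(4K+1)^n$ boxes. The subproblem of [1] on $B$ is

$$\mathrm{SUB}(B):\qquad \min\Big\{f(y)+\sum_{(k,i):\,I_{ki}=B_i}c_{ki}(y_i)\ \Big|\ Ay\le b,\ y\in B\Big\}.$$

As $y$ ranges over $B$, the definition of the nearest point gives

$$t_{ki}(y)=y_i\ \text{ if } I_{ki}=B_i,\qquad t_{ki}(y)\text{ is a fixed endpoint of } I_{ki}\ \text{ otherwise}. \tag{7}$$

So the objective of $\mathrm{SUB}(B)$ equals $G(X(y))$ up to a constant depending on $B$.

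The algorithm calls for multipliers. They exist by the KKT theorem for linear constraints [11], the only optimization result we quote: *if a differentiable function attains its minimum over a polyhedron at a point, then its negative gradient there is a linear combination of the gradients of the active constraints, with nonnegative coefficients for the inequalities (written as $\le$).*

**Algorithm**

Step 0. Initialization. Choose $x^0\in S$ and a box $B^0$ containing it. Put $j=0$.

Step 1. Subproblem. Find an optimal solution $x^{j+1}$ of $\mathrm{SUB}(B^j)$ and a KKT multiplier vector $u^{j+1}$ for $Ay\le b$. Increase $j$ by one.

Step 2. Test. Put $z=-\nabla f(x^j)-A'u^j$. For each $i$ such that $x_i^j$ is a breakpoint, compute $\sigma_i^+-z_i$ and $z_i-\sigma_i^-$. If none of these numbers is negative, stop and return $X(x^j)$.

Step 3. Update. Choose a negative one, belonging to asset $r$, say. Let $B_r^j$ be the segment immediately to the right of $x_r^j$ if $\sigma_r^+-z_r$ was chosen, and the one immediately to the left otherwise. For $i\ne r$, put $B_i^j=\{x_i^j\}$ if $x_i^j$ is a breakpoint, and $B_i^j=B_i^{j-1}$ if it is not. Go to Step 1.

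The segment required in Step 3 exists because the chosen number is finite. The numbers in Step 2 are those called $y_i^k$ and $\hat y_i^k$ in [1]. The algorithm there uses a particular $B^0$ and always chooses the most negative number, so it is a special case of the one above.

**Theorem 3.1** *Let Assumption 2.1 hold and let the algorithm start from any $x^0\in S$. Suppose that each iterate $X^j=X(x^j)$, $j\ge1$, is nondegenerate. Then*

$$G(X^{j+1})<G(X^j) \tag{8}$$

*for every $j\ge1$ at which the algorithm does not stop. It stops after at most $(4K+1)^n$ subproblems and returns an optimal solution of (1).*

*Proof* Since $x^j\in B^j\cap S$, each subproblem has a nonempty compact feasible set. Thus Step 1 can be carried out, and

$$G(X^{j+1})=\min\{G(X(y))\mid y\in B^j\cap S\}. \tag{9}$$

Fix $j\ge1$ and write $(x,t)=X^j$, $u=u^j$. The KKT conditions of $\mathrm{SUB}(B^{j-1})$ give (4). If $x_i$ is not a breakpoint, its bounds in that subproblem are inactive, so these conditions also give

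$$\dot g_{ki}(x_i)=0\qquad\text{whenever } x_i \text{ is interior to } I_{ki}. \tag{10}$$

Hence (6) holds away from breakpoints. If the algorithm stops, (6) holds at breakpoints too, and $X^j$ is optimal by Theorem 2.1.

Otherwise, let $I_{lr}$ be the segment chosen in Step 3. Its variable $t_{lr}=x_r$ lies at an endpoint. Let $\theta=\pm1$ be the direction from this endpoint into the segment. The negative number chosen in Step 3 is then $\theta\,\dot g_{lr}(x_r)$. By nondegeneracy, there is a direction $H$ that changes $t_{lr}$ at rate $\theta$ and keeps every other active constraint of (2) active. The point $(y,s)=X^j+\varepsilon H$ is feasible for small $\varepsilon>0$.

Differentiate (5) along $H$ at $\varepsilon=0$. The bracket has zero gradient. The term $u'(b-Ay)$ stays zero, because $u$ is positive only on active rows. Every $t_{ki}$ other than $t_{lr}$ either lies at an endpoint and does not move, or is interior and equal to $x_i$, in which case (10) applies. Only one term remains:

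$$\frac{d}{d\varepsilon}\,G(X^j+\varepsilon H)\Big|_{\varepsilon=0}=\theta\,\dot g_{lr}(x_r)<0.$$

So $G(y,s)<G(X^j)$ for small $\varepsilon>0$.

By (7), $t_{ki}$ can move only if $I_{ki}=B_i^j$, and it then starts at $x_i$. Hence (2b) gives $y_i=s_{ki}\in B_i^j$ when $B_i^j=I_{ki}$, and $y_i=x_i$ when $B_i^j$ is a point. Thus $y\in B^j\cap S$ and, by (7) again, $(y,s)=X(y)$. Now (9) yields (8).

Finally, the value in (9) depends only on $B^j$. By (8), no box occurs twice, so the algorithm stops after at most $(4K+1)^n$ subproblems. □

**Remark 3.1** The statement of [1, Theorem 3.1] prints (8) with its two sides exchanged. The direction given here is the intended one, as formula (24) in the proof there shows.

## 4 Conclusions

Once trades are recorded as positions in consecutive segments, the hypotheses on the costs reduce to the monotonicity (3) and the objective splits as in (5). Minimizing that sum term by term proves the optimality test. Differentiating it along one direction proves strict descent at nondegenerate iterates, and counting boxes gives finite termination. The argument uses only first derivatives, and it allows any violated inequality to be chosen in Step 3. It makes no claim about termination when iterates are degenerate, a case addressed in [3].
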